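# Averaging with Nyström: The Optimal Number of Kernel Evaluations per Processor

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide-and-conquer methods for kernel regularized least squares (KRLS) let $p$ processors work without communicating and then average their outputs. We determine how many kernel evaluations each processor needs for the average to attain the minimax rate from $N$ samples. We consider the worst case over bounded, well-specified problems with source exponent $r\in[1/2,1]$ and capacity exponent $\gamma\in(0,1]$. Processors may read any part of the sample, use the kernel as a black box, and return kernel expansions with polynomially bounded second moments. With $\lambda=N^{-1/(2r+\gamma)}$ and $d=\lambda^{-\gamma}$, the answer for every $p$ is, up to logarithmic factors,
$$\frac{Nd}{p}+d^2+\frac1\lambda .$$
A bagged Nyström algorithm attains this cost. For $\gamma<1$ and enough processors, it makes polynomially fewer evaluations per processor than any method of this class that uses disjoint equal blocks. The term $d^2$ comes from a nearly quadratic lower bound for low-bias Monte Carlo solvers of positive definite linear systems.

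## 1 Introduction

KRLS attains the minimax rate $N^{-2r/(2r+\gamma)}$ (Caponnetto and De Vito 2007), but its kernel matrix has $N^2$ entries. The usual remedies are iterative solvers, Nyström subsampling and divide-and-conquer. The DC-NY algorithm of Yin et al. (2020) combines all three. With $m$ centers, each of its $p$ processors runs in time $\max(Nm/p,m^3)$, up to logarithms. Its authors sought the least cost compatible with optimal accuracy, and noted that computational lower bounds were missing.

Their bound has one part that falls with $p$ and one that does not. Is a part of the second kind unavoidable, and how large must it be? Limits on the number of partitions do not answer this, because processors need not partition the data. Each could compute a very cheap, very noisy and nearly unbiased estimate from the common sample, leaving the average to remove the noise.

We answer the question for kernel evaluations, in the model described in the abstract and specified in Definition 1.

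- **Algorithm.** For every $p$, our algorithm BAG-NY attains the minimax rate with $\tilde O(Nd/p+d^2+1/\lambda)$ evaluations per processor.
- **Lower bound.** Every method in the model needs all three terms, up to logarithms, even with adaptive queries and shared randomness.

The speed-up is therefore linear up to about $p^*=Nd/(d^2+1/\lambda)$ processors, and further processors gain at most logarithmic factors.

**Table 1.** Kernel evaluations per processor at the minimax rate. Logarithms are omitted, as is an arbitrarily small power of $N$ in the fifth row. The last two rows concern the model of Definition 1 with polynomial $W$.

| Method | Processors | Evaluations | Case $r=\gamma=1/2$ |
|---|---|---|---|
| KRLS | $1$ | $N^2$ | $N^2$ |
| FALKON (Rudi et al. 2017) | $1$ | $N/\lambda$ | $N^{5/3}$ |
| FALKON-BLESS (Rudi et al. 2018) | $1$ | $Nd$ | $N^{4/3}$ |
| DC-NY (Yin et al. 2020) | $N\lambda/d$ | $d/\lambda^2$ | $N^{5/3}$ |
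| Distributed KRLS (Lin and Cevher 2020) | $N\lambda$ | $1/\lambda^2$ | $N^{4/3}$ |
| **Lower bound, disjoint equal blocks** | any | $d/\lambda$ | $N$ |
| **BAG-NY and matching lower bound** | $\ge p^*$ | $d^2+1/\lambda$ | $N^{2/3}$ |

Section 2 discusses earlier work, Section 3 gives the model and the algorithm, and Section 4 states the results. Proofs are in the Appendix. We report no experiments.

## 2 Related Work

Zhang, Duchi, and Wainwright (2015) proved optimal rates for averaged KRLS under conditions on the eigenfunctions. Without such conditions, Lin and Cevher (2020) allow nearly $N\lambda$ blocks. Yin et al. (2021) and Li, Liu, and Wang (2023) increase the number of blocks in distributed Nyström learning through sharper analysis, communication rounds or shared centers.

Our algorithm combines bagging (Breiman 1996), ridge leverage scores (Alaoui and Mahoney 2015; Musco and Musco 2017) and the FALKON preconditioner (Rudi, Carratino, and Rosasco 2017). Its bias analysis follows Rudi, Camoriano, and Rosasco (2015). The sampler modifies BLESS (Rudi et al. 2018), which follows a decreasing sequence of regularization parameters at a stated cost of $\tilde O(d^2/\lambda)$. We use the early stages to reject most candidates cheaply. Calandriello, Dereziński, and Valko (2020) use related rejection ideas.

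Cesa-Bianchi, Mansour, and Shamir (2015) and Fernández, Woodruff, and Yasuda (2019) bound the *total* number of kernel evaluations needed to approximate the KRLS objective or its minimizer. Our proof of the term $Nd/p$ adapts their block-diagonal instances to prediction risk. A bound on total work cannot give the terms that are independent of $p$.

Lower bounds for linear systems are known for local access to sparse systems (Andoni, Krauthgamer, and Pogrow 2019; Montanaro and Shao 2024) and for matrix-vector products (Dereziński, Epperly, and Meyer 2026). We need a bound on the *bias* of a solver that may read almost all of a dense matrix. Our proof uses the known relation between Chebyshev polynomials and non-backtracking paths (Feldheim and Sodin 2010). It also uses an inequality, Lemma 3, related to the Fourier growth bounds for decision trees of Tal (2020) and Sherstov, Storozhenko, and Wu (2021), and to the martingale method of Girish, Tal, and Wu (2021). Our inequality keeps track of which monomials the tree has read, and the quadratic bound depends on this.

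## 3 Statistical and Computational Trade-offs in KRLS

Let $(x_i,y_i)_{i=1}^N$ be independent draws from $\rho$. Let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel $K$, and write $K_x=K(x,\cdot)$ and $\phi_i=K_{x_i}$. If the regression function $f_{\mathcal H}$ lies in $\mathcal H$, the excess risk of $f$ is $\|f-f_{\mathcal H}\|_\rho^2$, where $\|\cdot\|_\rho$ is the $L^2(\rho_X)$ norm. Put
$$C=\mathbb E[K_x\otimes K_x],\qquad \hat C=\frac1N\sum_i\phi_i\otimes\phi_i,\qquad C_\mu=C+\mu I,\qquad \hat C_\mu=\hat C+\mu I .$$
KRLS minimizes $\frac1N\sum_i(f(x_i)-y_i)^2+\lambda\|f\|_{\mathcal H}^2$ over $\mathcal H$.

### Averaging Methods

A *query* is a pair of indices $(i,k)$. It returns $K(x_i,x_k)$, $y_i$ and $y_k$, and it *touches* $i$ and $k$.

**Definition 1.** A *$(p,T,W)$-method* for a class of problems consists of $p$ processors that may share a random seed but do not communicate. Processor $j$ learns about the problem only through at most $T$ adaptive queries. It returns $\hat f_j=\sum_i\alpha_{ji}\phi_i$, with coefficients supported on the indices it touched. The estimator is
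$$\hat f=\frac1p\sum_{j=1}^p\hat f_j .$$
We require $\mathbb E\|\hat f_j\|_\rho^2\le W^2$ for every $j$ and every problem in the class.

Processors may run different programs with unlimited arithmetic. Fixed averaging weights of either sign can be absorbed into the $\hat f_j$. The model does not cover random features or other methods that use a formula for the kernel.

### Bagged KRLS with Nyström

Given probabilities $\pi_i$, a *weighted sample* $S$ contains each index $i$ independently with probability $\pi_i$ and gives it weight $w_i=1/(N\pi_i)$. Write $C_S=\sum_{i\in S}w_i\,\phi_i\otimes\phi_i$. Let $a=c_0\log N$ for a large constant $c_0$. Let $h=\lceil\log_2(1/\lambda)\rceil$ and $\mu_k=2^{h-k}\lambda$ for $0\le k\le h$.

**Choosing the centers.** Start from $t_0\equiv1$. At stage $k$, draw a weighted sample $S_k$ with $\pi_i=a\,t_k(x_i)/(N\mu_k)$, and define
$$\tau_k(x)=\mu_k\langle K_x,(C_{S_k}+\mu_kI)^{-1}K_x\rangle,\qquad t_{k+1}=\min(t_k,\tau_k).$$
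By the Woodbury identity,
$$\tau_k(x)=K(x,x)-\mathbf K_{xS_k}\big(\mathbf K_{S_kS_k}+\mu_k\operatorname{diag}(1/w_i)\big)^{-1}\mathbf K_{S_kx}.$$
Once this matrix is factored, one value of $\tau_k$ costs $|S_k|+1$ queries and $O(|S_k|^2+1)$ operations.

The sample is drawn lazily. With fresh uniform variables $U_i\in[0,1]$, index $i$ is accepted exactly when $U_iN\mu_k/a$ is at most each of
$$1,\ \tau_0(x_i),\ \dots,\ \tau_{k-1}(x_i).$$
We make these comparisons in order and stop at the first failure. The indices that pass the first comparison are generated by geometric skips, so the others are never visited. The centers are $S=S_h$, and $\mathcal H_S=\operatorname{span}\{\phi_i:i\in S\}$.

**Choosing the training set.** In the same way, with fresh randomness, draw a weighted sample $J$ with
$$\pi_i=\max\Big\{\frac1{\min(p,N)},\ \frac{a\,t_h(x_i)}{N\lambda}\Big\}.\tag{1}$$
The second entry controls the bias of one processor. The first controls the variance of the average.

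**Local solver.** Let
$$\tilde f=\arg\min_{f\in\mathcal H_S}\ \sum_{i\in J}w_i(f(x_i)-y_i)^2+\lambda\|f\|_{\mathcal H}^2.\tag{2}$$
We approximate $\tilde f$ by preconditioned conjugate gradient (PCG) on $\mathcal H_S$, with preconditioner $C_S+\lambda I$.

**Algorithm 1 (BAG-NY).** Each processor $j$ uses independent randomness to do the following.

1. Draw $S_0,\dots,S_h$ lazily.
2. Draw $J$ according to (1).
3. Run $\lceil2\log_2N\rceil$ PCG steps on (2), starting from zero, and return the result $\hat f_j$.

A processor that would exceed either budget in Theorem 1 stops and returns zero. The output is $\hat f=\frac1p\sum_j\hat f_j$.

## 4 Theoretical Assessments

Fix $r\in[1/2,1]$, $\gamma\in(0,1]$ and $Q,R\ge1$. Let $\mathcal P$ be the class of pairs $(K,\rho)$ satisfying the following assumptions.

**Assumption 1.** $\mathbb E[y\mid x]=f_{\mathcal H}(x)$ for some $f_{\mathcal H}\in\mathcal H$.

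**Assumption 2.** $K$ is measurable, $\mathcal H$ is separable, $K(x,x)\le1$ and $|y|\le1$.

**Assumption 3.** With $\mathcal N_x(\mu)=\langle K_x,C_\mu^{-1}K_x\rangle$, we have $\mathbb E\,\mathcal N_x(\mu)\le Q\mu^{-\gamma}$ for all $\mu>0$.

**Assumption 4.** $f_{\mathcal H}=C^{r-1/2}g$ for some $g$ with $\|g\|_{\mathcal H}\le R$.

These are the conditions of Yin et al. (2020), specialized to bounded labels and a well-specified model. Throughout, $\lambda=N^{-1/(2r+\gamma)}$ and $d=\lambda^{-\gamma}$, so the minimax rate is $\lambda^{2r}=d/N$. Constants in $O(\cdot)$ and $\lesssim$ depend only on $r,\gamma,Q,R$.

**Theorem 1.** *There are constants $N_0,W_0$ such that, for all $N\ge N_0$ and $p\ge1$, BAG-NY is a $(p,T,W_0)$-method for $\mathcal P$ with*
$$T=O\big((Nd/p+d^2+1/\lambda)\log^3N\big),\qquad \sup_{\mathcal P}\mathbb E\|\hat f-f_{\mathcal H}\|_\rho^2=O\big(N^{-\frac{2r}{2r+\gamma}}\big).$$
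*Each processor uses $O((Nd/p+d^3+1/\lambda)\log^4N)$ arithmetic operations.*

**Theorem 2.** *Let $N,p\ge1$, $T,W\ge2$ and $\ell=\log(TW)$. Every $(p,T,W)$-method for $\mathcal P$ satisfies*
$$\sup_{\mathcal P}\mathbb E\|\hat f-f_{\mathcal H}\|_\rho^2\ \gtrsim\ N^{-\frac{2r}{2r+\gamma}}+(pT)^{-\frac r{r+\gamma}}+(T\ell^2)^{-2r}+T^{-\frac r\gamma}\ell^{-\frac{39}\gamma}.$$
*If each processor touches at most $s\ge2$ indices, the left side is also $\gtrsim(s\log^2(sW))^{-2r}$.*

**Corollary 1.** *Let $T\ge2$ and $W\ge\max(2,W_0)$.*

*(a) Up to powers of $\log(TW)$, the minimax risk over $\mathcal P$ of $(p,T,W)$-methods is*
$$N^{-\frac{2r}{2r+\gamma}}+(pT)^{-\frac r{r+\gamma}}+T^{-\frac{2r}{\max(1,2\gamma)}}.$$

*(b) If $W\le N^{O(1)}$, the least $T$ that gives risk $O(\lambda^{2r})$ is $Nd/p+d^2+1/\lambda$, up to powers of $\log N$.*

*(c) If in addition each processor touches at most $\lceil N/p\rceil$ indices, risk $O(\lambda^{2r})$ requires $T=\Omega(d/(\lambda\log^2N))$, whatever $p$ is.*

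**Remark 1.** The moment condition is automatic for the usual ensembles. Suppose the $\hat f_j$ are i.i.d., either outright or given the sample, and the risk is at most $1$. The cross moments are then nonnegative, so $\mathbb E\|\hat f_1\|_\rho^2\le p\,\mathbb E\|\hat f\|_\rho^2\le4p$. Thus $W=2\sqrt p$, which is polynomial whenever $p$ is.

Some such condition is necessary. Chebyshev iteration approximates KRLS by a polynomial of degree $O(\lambda^{-1/2}\log N)$ in the kernel entries. Exponentially many processors could each compute one monomial.

**Remark 2.** The instances behind the terms $Nd/p$ and $d^2$ satisfy $\sup_x\mathcal N_x(\mu)\le\mu^{-\gamma}$. These two terms therefore remain necessary under this stronger capacity condition.

The term $d^2$ rests on the following theorem. It applies in particular to Monte Carlo solvers of von Neumann–Ulam type (Forsythe and Leibler 1950).

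**Theorem 3.** *There are absolute constants $c,c_1>0$ with the following property. Let $W\ge2$, and let the integers $n,L$ satisfy $L\ge c_1\log(nW)$ and $n\ge L^{16}$. Let $\mathcal M$ be the set of symmetric $n\times n$ matrices with spectrum in $[1/(2L^2),3]$. Suppose that, for every $\mathbf H\in\mathcal M$, a randomized algorithm adaptively reads at most $cn^2/\log^2n$ entries and returns $\beta\in\mathbb R^n$ with $\mathbb E\|\beta\|^2\le W^2$. Then for some $\mathbf H\in\mathcal M$,*
$$\|\mathbf H\,\mathbb E\beta-e_1\|\ge cL^{-3/2}.$$

### Complexity Analysis

Call a weighted sample $S'$ *accurate at $\mu$* if $\frac12\hat C_\mu\preceq C_{S'}+\mu I\preceq\frac32\hat C_\mu$.

**Lemma 1.** *For $N\ge N_0$, each processor $j$ has an event $G_j$ of probability at least $1-N^{-5}$, determined by the inputs and its own randomness, on which the following hold.*

1. *$\frac12C_\lambda\preceq\hat C_\lambda\preceq\frac32C_\lambda$, each $S_k$ is accurate at $\mu_k$, and $J$ is accurate at $\lambda$.*
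2. *$|S_k|\lesssim a\mu_k^{-\gamma}$ and $|J|\lesssim N/p+ad$.*
3. *While $S_k$ is drawn, each $\tau_l$ with $l<k$ is evaluated $O(a\mu_l^{1-\gamma}/\mu_k)$ times. The same holds for $J$ with $k=h$.*

On $G_j$, the number of queries spent on scores is
$$\lesssim\sum_{k\le h}\sum_{l<k}\frac{a\mu_l^{1-\gamma}}{\mu_k}\cdot a\mu_l^{-\gamma}\lesssim\frac{a^2h}\lambda\max(1,\lambda^{1-2\gamma})=a^2h\max(1/\lambda,d^2).$$
The matrices $\mathbf K_{S_kS_k}$ and $\mathbf K_{JS}$ add $O(a^2d^2+adN/p)$ queries.

For arithmetic, the factor $a\mu_l^{-\gamma}$ is squared, which gives $O(a^3h\max(1/\lambda,d^3))$. The factorizations cost $O(a^3d^3)$, and a PCG step costs $O(|S||J|+|S|^2)$. These counts give the budgets in Theorem 1, so a processor never stops early on $G_j$.

Counting a query as one operation, Corollary 1 shows that the running time is also optimal up to logarithms when $\gamma\le1/3$ or $p\le N/d^2$.

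### Error Decomposition

Let $\tilde f_j$ be processor $j$'s exact solution of (2). Let $f_j^0$ be the solution when each $y_i$ is replaced by $f_{\mathcal H}(x_i)$. Let $w_{ji}$ be the weight of index $i$ in that processor's training set, or zero if $i$ is absent, and put $\bar w_i=\frac1p\sum_jw_{ji}$. These objects are defined as if no processor stopped early.

**Lemma 2.** *With all norms equal to $\|\cdot\|_\rho$,*
$$\begin{aligned}\mathbb E\|\hat f-f_{\mathcal H}\|^2\le{}&4\,\mathbb E\big[1_{G_1^c}\|\hat f_1-f_{\mathcal H}\|^2\big]+4\,\mathbb E\big[1_{G_1}\|\hat f_1-\tilde f_1\|^2\big]\\&+4\,\mathbb E\big[1_{G_1}\|f_1^0-f_{\mathcal H}\|^2\big]+64\,\mathbb E\sum_i\mathcal N_{x_i}(\lambda)\bar w_i^2 .\end{aligned}$$

The processors share labels, so their errors are dependent. The last term shows that only the averaged weight of each label matters.

## 5 Conclusions

For averages of black-box kernel expansions with polynomially bounded second moments, the minimax rate costs $\tilde\Theta(Nd/p+d^2+1/\lambda)$ kernel evaluations per processor. A cost that does not fall with $p$, as in DC-NY, is unavoidable. For $\gamma<1$, disjoint equal blocks cannot reach the minimum.

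We do not close the gap between $d^2$ and $d^3$ in arithmetic when $\gamma>1/3$. Our lower bounds also leave open local predictors that are not kernel expansions, and nonlinear rules for combining them.

## References

Alaoui, A., and Mahoney, M. 2015. Fast randomized kernel ridge regression with statistical guarantees. *NeurIPS*.

Alon, N.; Krivelevich, M.; and Vu, V. 2002. On the concentration of eigenvalues of random symmetric matrices. *Israel J. Math.* 131.

Andoni, A.; Krauthgamer, R.; and Pogrow, Y. 2019. On solving linear systems in sublinear time. *ITCS*.

Bonami, A. 1970. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* 20.

Breiman, L. 1996. Bagging predictors. *Machine Learning* 24.

Calandriello, D.; Dereziński, M.; and Valko, M. 2020. Sampling from a $k$-DPP without looking at all items. *NeurIPS*.

Caponnetto, A., and De Vito, E. 2007. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7.

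Cesa-Bianchi, N.; Mansour, Y.; and Shamir, O. 2015. On the complexity of learning with kernels. *COLT*.

Dereziński, M.; Epperly, E.; and Meyer, R. 2026. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

Feldheim, O., and Sodin, S. 2010. A universality result for the smallest eigenvalues of certain sample covariance matrices. *GAFA* 20.

Fernández, M.; Woodruff, D.; and Yasuda, T. 2019. Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. *ICML*.

Forsythe, G., and Leibler, R. 1950. Matrix inversion by a Monte Carlo method. *Math. Tables Aids Comput.* 4.

Füredi, Z., and Komlós, J. 1981. The eigenvalues of random symmetric matrices. *Combinatorica* 1.

Girish, U.; Tal, A.; and Wu, K. 2021. Fourier growth of parity decision trees. *CCC*.

Li, J.; Liu, Y.; and Wang, W. 2023. Optimal convergence rates for distributed Nyström approximation. *JMLR* 24.

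Lin, J., and Cevher, V. 2020. Optimal convergence for distributed learning with stochastic gradient methods and spectral algorithms. *JMLR* 21.

Minsker, S. 2017. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.* 127.

Montanaro, A., and Shao, C. 2024. Quantum and classical query complexities of functions of matrices. *STOC*.

Musco, C., and Musco, C. 2017. Recursive sampling for the Nyström method. *NeurIPS*.

Rudi, A.; Calandriello, D.; Carratino, L.; and Rosasco, L. 2018. On fast leverage score sampling and optimal learning. *NeurIPS*.

Rudi, A.; Camoriano, R.; and Rosasco, L. 2015. Less is more: Nyström computational regularization. *NeurIPS*.

Rudi, A.; Carratino, L.; and Rosasco, L. 2017. FALKON: An optimal large scale kernel method. *NeurIPS*.

Sherstov, A.; Storozhenko, A.; and Wu, P. 2021. An optimal separation of randomized and quantum query complexity. *STOC*.

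Tal, A. 2020. Towards optimal separations between quantum and randomized query complexities. *FOCS*.

Tropp, J. 2015. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.

Wu, Y., and Yang, P. 2019. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47.

Yin, R.; Liu, Y.; Lu, L.; Wang, W.; and Meng, D. 2020. Divide-and-conquer learning with Nyström: Optimal rate and algorithm. *AAAI*.

Yin, R.; Liu, Y.; Wang, W.; and Meng, D. 2021. Distributed Nyström kernel learning with communications. *ICML*.

Zhang, Y.; Duchi, J.; and Wainwright, M. 2015. Divide and conquer kernel ridge regression. *JMLR* 16.

## Appendix A: The Upper Bound

We use two standard inequalities.

- **Chernoff.** A sum of independent $[0,1]$-valued variables with mean at most $M$ exceeds $2M$ with probability at most $e^{-M/3}$.
- **Operator Bernstein** (Tropp 2015, Chapter 7; Minsker 2017). Let $A_i$ be independent positive operators with $\|A_i\|\le b\le1$. Suppose $V=\sum_i\mathbb EA_i$ has $\|V\|\le1$ and $\operatorname{tr}V\le N$. Then $\|\sum_iA_i-V\|\le1/2$ except with probability $c'Ne^{-1/(c'b)}$, where $c'$ is an absolute constant.

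Since $N\lambda\ge N^{\gamma/(1+\gamma)}$, we may assume $N\lambda\ge a\ge3$. In particular, all sampling probabilities are at most $1$.

### Proof of Lemma 1

Apply Bernstein to $A_i=N^{-1}C_\lambda^{-1/2}(\phi_i\otimes\phi_i)C_\lambda^{-1/2}$, with $b=1/(N\lambda)\le1/a$. This gives $\frac12C_\lambda\preceq\hat C_\lambda\preceq\frac32C_\lambda$, and hence the same inequalities at every $\mu\ge\lambda$. Chernoff applied to $\mu_k\mathcal N_{x_i}(\mu_k)\in[0,1]$ gives $\frac1N\sum_i\mathcal N_{x_i}(\mu_k)\le2Q\mu_k^{-\gamma}$. Condition on inputs with these properties.

Let $\hat\tau_\mu(x)=\mu\langle K_x,\hat C_\mu^{-1}K_x\rangle$. This is at most $1$ and nondecreasing in $\mu$. Also $\frac1N\sum_i\hat\tau_{\mu_k}(x_i)\le4Q\mu_k^{1-\gamma}$.

Suppose $S_0,\dots,S_{k-1}$ are accurate, and condition on them. Then $\frac23\hat\tau_{\mu_l}\le\tau_l\le2\hat\tau_{\mu_l}$ for $l<k$. Using $\mu_{l-1}=2\mu_l$ and $\mu_0\ge1$, we get
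$$t_k\ge\tfrac23\hat\tau_{\mu_k},\qquad\frac1N\sum_it_l(x_i)\le16Q\mu_l^{1-\gamma}\quad(l\le k).\tag{3}$$
By the first inequality, the operators $1_{i\in S_k}w_i\hat C_{\mu_k}^{-1/2}(\phi_i\otimes\phi_i)\hat C_{\mu_k}^{-1/2}$ have norm at most $3/(2a)$. Their expectations sum to $\hat C\hat C_{\mu_k}^{-1}$. Bernstein shows that $S_k$ is accurate.

The value $\tau_l(x_i)$ is computed only if $U_i\le a\,t_l(x_i)/(N\mu_k)$. For $l=k$, the same condition defines $S_k$. By (3), the expected number of such indices is at most $16Qa\mu_l^{1-\gamma}/\mu_k$, and this bound is at least $a$. Chernoff gives the stated counts.

The probabilities for $J$ are at least those for $S_h$, so $J$ is accurate by the same argument. Its expected size is $O(N/p+ad)$, and its counts follow in the same way.

We used $O(h^2)$ events, each failing with probability $O(Ne^{-\Omega(a)})$. Taking $c_0$ large completes the proof. ∎

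### Proof of Lemma 2

Work on $G_j$ and omit $j$ where possible. Put $A=C_J+\lambda I$, $B=C_S+\lambda I$ and $\|f\|_A=\|A^{1/2}f\|_{\mathcal H}$. By Lemma 1,
$$C_\lambda\preceq4A,\qquad C_\lambda\preceq4B,\qquad \tfrac13B\preceq A\preceq3B.\tag{4}$$
Let $P$ be the orthogonal projection onto $\mathcal H_S$, and let $M=(PAP|_{\mathcal H_S})^{-1}P$. Then $\tilde f=M\sum_{i\in J}w_iy_i\phi_i$. The operator $MA$ is the $A$-orthogonal projection onto $\mathcal H_S$. Hence, for $u\in\mathcal H$,
$$\|Mu\|_\rho\le2\|Mu\|_A\le2\|A^{-1/2}u\|_{\mathcal H}\le4\|C_\lambda^{-1/2}u\|_{\mathcal H}.\tag{5}$$

With $z_i=y_i-f_{\mathcal H}(x_i)$, we have
$$\hat f_j-f_{\mathcal H}=1_{G_j^c}(\hat f_j-f_{\mathcal H})+1_{G_j}(\hat f_j-\tilde f_j)+1_{G_j}(f_j^0-f_{\mathcal H})+1_{G_j}\sum_iz_iw_{ji}M_j\phi_i .$$
Average over $j$, and apply Jensen's inequality to the first three terms.

Given the inputs and all seeds, the $z_i$ are independent and centered, with variance at most $1$. By (5), the coefficient of $z_i$ in the averaged fourth term has norm at most $4\bar w_i\mathcal N_{x_i}(\lambda)^{1/2}$. The lemma follows. ∎

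### Proof of Theorem 1

The costs were computed in Section 4. We bound the four terms of Lemma 2.

*Failure.* By (1), $w_{ji}\le1$, so the objective (2) is at most $N$ at zero. PCG does not increase the objective. Thus $\|\hat f_j\|_\rho\le\|\hat f_j\|_{\mathcal H}\le\sqrt{N/\lambda}\le N$ on every outcome. The first term is $O(N^{-3})$.

*Optimization.* By (4), the preconditioned condition number is at most $9$. The $A$-norm error after $t$ steps is therefore at most $2^{1-t}\|\tilde f\|_A\le2^{1-t}\sqrt N$. The second term is $O(N^{-3})$.

*Bias.* The range of $C_S$ lies in $\mathcal H_S$, so $(I-P)B(I-P)=\lambda(I-P)$. By (4), $\|(I-P)C^{1/2}\|\le2\sqrt\lambda$. The Cordes inequality states that $\|X^\theta Y^\theta\|\le\|XY\|^\theta$ for positive operators and $\theta\in(0,1]$. It gives
$$\|(I-P)f_{\mathcal H}\|_{\mathcal H}\le R(4\lambda)^{r-1/2},$$
which also holds trivially for $r=1/2$.

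Now $f^0=MAf_{\mathcal H}-\lambda Mf_{\mathcal H}$. Since $MAf_{\mathcal H}$ is the best approximation from $\mathcal H_S$ in the $A$-norm,
$$\|MAf_{\mathcal H}-f_{\mathcal H}\|_\rho\le2\|(I-P)f_{\mathcal H}\|_A\le2\sqrt{3\lambda}\,\|(I-P)f_{\mathcal H}\|_{\mathcal H}\lesssim\lambda^r.$$
By (5), $\lambda\|Mf_{\mathcal H}\|_\rho\le4R\lambda\|C_\lambda^{-1/2}C^{r-1/2}\|\le4R\lambda^r$. The third term is $O(\lambda^{2r})$.

*Variance.* Given the inputs, $w_{1i},\dots,w_{pi}$ are independent with mean $1/N$. By (1), their second moments are at most $p/N^2$. So $\mathbb E[\bar w_i^2\mid x_1,\dots,x_N]\le2/N^2$. The fourth term is at most $128Qd/N=128Q\lambda^{2r}$.

It remains to bound $W$. On $G_j$, Lemma 1 and (3) give $\mathcal N_{x_i}(\lambda)\le9t_h(x_i)/(4\lambda)$. Hence $\mathcal N_{x_i}(\lambda)w_{ji}\le9/(4a)\le1$. The noise term of a single processor therefore has second moment at most $16\,\mathbb E\sum_iw_{ji}=16$. Together with the first three bounds, this gives $\mathbb E\|\hat f_j\|_\rho^2=O(1)$. ∎

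## Appendix B: Low-Bias Linear Solvers

### Adaptive queries and polynomials

**Lemma 3.** *Let $Y$ be uniform on $\{\pm1\}^m$, with $m\ge2$. Let $F=\sum_Uc_UY_U$, where $Y_U=\prod_{i\in U}Y_i$. A decision tree adaptively reads a set $\Lambda$ of coordinates. Put $\kappa=4\lceil\log_2m\rceil$ and*
$$Z=\mathbb E[F\mid\text{leaf}]=\sum_{U\subseteq\Lambda}c_UY_U,\qquad B=\sum_{U\subseteq\Lambda}\kappa^{|U|}c_U^2.$$
*Then $\mathbb E[Z^2/B]\le e$, with the convention $0/0=0$.*

*Proof.* Let $q=\lceil\log_2m\rceil$. Consider a node at which the set $\Lambda$ has been read. For $V$ disjoint from $\Lambda$, define
$$Z_V=\sum_{U\subseteq\Lambda}c_{U\cup V}Y_U,\qquad B_V=\sum_{U\subseteq\Lambda}\kappa^{|U|}c_{U\cup V}^2,\qquad \Phi_V=Z_V^2/B_V .$$
Note that $B_V=0$ implies $Z_V=0$. Let
$$\Psi=\sum_{V\cap\Lambda=\emptyset}m^{-|V|}\Phi_V^q .$$
At the root, $\Psi\le(1+1/m)^m\le e$.

Suppose the next coordinate read is $i\notin\Lambda$. For $V$ disjoint from $\Lambda\cup\{i\}$, put $V'=V\cup\{i\}$. The new values are $Z_V+Y_iZ_{V'}$ and $B_V+4qB_{V'}$.

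The two-point inequality of Bonami (1970) states that $\mathbb E(u+Y_iv)^{2q}\le(u^2+(2q-1)v^2)^q$ for real $u,v$. The conditional expectation of the new $\Phi_V^q$ is therefore at most
$$\Big(\frac{B_V\Phi_V+2qB_{V'}\Phi_{V'}}{B_V+4qB_{V'}}\Big)^q\le\max\big(\Phi_V,\tfrac12\Phi_{V'}\big)^q\le\Phi_V^q+\frac1m\Phi_{V'}^q .$$
Multiply by $m^{-|V|}$ and sum over $V$. The right side sums to the old $\Psi$, so $\Psi$ is a supermartingale. At the leaf, $\mathbb E\Phi_\emptyset^q\le e$, and Jensen's inequality finishes the proof. ∎

### Proof of Theorem 3

We construct a vector $g$ with $\langle g,e_1\rangle=1$ such that $\mathbf Hg$ is almost uncorrelated with the output of the algorithm. Constants in this proof are absolute. By increasing $c_1$, we may assume that $L$ and $n$ are large.

**The matrix.** Let $\mathbf Y$ be symmetric, with zero diagonal and independent uniform signs above the diagonal. Put $\eta=L^{-2}$ and
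$$\mathbf H=(1+\eta)I-\frac{\mathbf Y}{2\sqrt n},\qquad\mathcal G=\{\|\mathbf Y\|\le(2+\eta)\sqrt n\}.$$
On $\mathcal G$ we have $\mathbf H\in\mathcal M$.

The median of $\|\mathbf Y\|$ is $2\sqrt n+O(n^{1/3}\log n)$ (Füredi and Komlós 1981). Each extreme eigenvalue deviates from its median by more than $t$ with probability at most $4e^{-t^2/32}$ (Alon, Krivelevich, and Vu 2002). Since $\eta\sqrt n\ge n^{3/8}$, it follows that $\Pr(\mathcal G^c)\le e^{-\sqrt n}$.

**Path vectors.** For a random vector $\xi$, write $\|\xi\|_*^2=\mathbb E\|\xi\|^2$. Let $\zeta_0=e_1$. For $1\le k\le L$, let
$$\zeta_k(v)=n^{-k/2}\sum Y_{v_0v_1}Y_{v_1v_2}\cdots Y_{v_{k-1}v_k},$$
where the sum runs over paths with distinct vertices from $v_0=1$ to $v_k=v$. Different paths give different monomials. So the $\zeta_k$ are orthogonal for $\|\cdot\|_*$, and $\|\zeta_k\|_*\le1$. Also $\zeta_k(1)=0$ for $k\ge1$.

The entry $(\mathbf Y\zeta_k)(v)/\sqrt n$ extends each path by an edge to $v$. There are three cases.

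- If $v$ is not on the path, the terms sum to $\zeta_{k+1}(v)$.
- If $v=v_{k-1}$, the last edge cancels. There are $n-k$ choices of $v_k$, so the terms sum to $(1-k/n)\zeta_{k-1}(v)$.
- If $v=v_l$ with $l\le k-2$, the new edge closes a cycle. For fixed $v$, each monomial arises at most twice, once for each orientation of the cycle. There are at most $kn^k$ such terms over all $v$, so this part has squared $\|\cdot\|_*$-norm at most $2k/n$.

Setting $\zeta_{-1}=0$, we obtain for $0\le k<L$
$$\frac{\mathbf Y\zeta_k}{\sqrt n}=\zeta_{k+1}+\zeta_{k-1}+\Delta_k,\qquad\|\Delta_k\|_*\le3\sqrt{L/n}.\tag{6}$$

**The test vector.** Define $\varphi>0$ by $\cosh\varphi=1+\eta$, so that $\varphi\le\sqrt2/L$. Let $u_k=\sinh((k+1)\varphi)/\sinh\varphi$. Then $u_{-1}=0$, $u_0=1$ and $u_{k+1}+u_{k-1}=2(1+\eta)u_k$. For $0\le k\le L$ we have $u_k\le(k+1)e^{k\varphi}\le5(k+1)$.

Let $g=\sum_{k=0}^{L-1}u_k\zeta_k$. By (6) and the recurrence, all terms of $\mathbf Hg$ cancel except the last two:
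$$\mathbf Hg=\omega+\Delta,\qquad\omega=\tfrac12(u_L\zeta_{L-1}-u_{L-1}\zeta_L),\qquad\Delta=-\tfrac12\sum_{k<L}u_k\Delta_k.$$
Moreover,
$$\langle g,e_1\rangle=1,\qquad\|g\|_*\lesssim L^{3/2},\qquad\|\omega\|_*\lesssim L,\qquad\|\Delta\|_*\lesssim L^{5/2}/\sqrt n.\tag{7}$$

**The algorithm cannot predict $\omega$.** Let $T=cn^2/\log^2n$. Extend the algorithm to all $\mathbf Y$ by letting it return zero if it exceeds its budget or gives no output. For each fixed seed, it is a decision tree on $m=\binom n2$ signs.

The entries read form a graph with at most $T$ edges. Its adjacency matrix has norm at most $\sqrt{2T}$, so it contains at most $(2T)^{k/2}$ paths of length $k$ from $1$ to $v$. For $F=\zeta_k(v)$, the quantity $B$ of Lemma 3 is thus at most
$$(\kappa\sqrt{2T}/n)^k\le4^{-k},$$
provided $c$ is small. Summing over $v$ gives $\|\mathbb E[\zeta_k\mid\text{leaf}]\|_*^2\le en4^{-k}$. Hence
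$$\|\mathbb E[\omega\mid\text{leaf, seed}]\|_*\lesssim L\sqrt n\,2^{-L}.\tag{8}$$

Let $M=L^2W^2$ and $\beta'=\beta\,1\{\|\beta\|\le M\}$. Then
$$\mathbb E[1_{\mathcal G}\langle\omega,\beta\rangle]=\mathbb E\langle\omega,\beta'\rangle-\mathbb E[1_{\mathcal G^c}\langle\omega,\beta'\rangle]+\mathbb E[1_{\mathcal G}\langle\omega,\beta-\beta'\rangle].$$
The first term is $O(ML\sqrt n\,2^{-L})$ by (8). The second is $O(MLe^{-\sqrt n/2})$ by Cauchy–Schwarz. On $\mathcal G$ we have $\mathbb E[\|\beta-\beta'\|\mid\mathbf Y]\le W^2/M$, so the third is $O(1/L)$. For large $c_1$, the total is at most $1/8$.

**Conclusion.** Let $\bar\beta=\mathbb E[\beta\mid\mathbf Y]$ on $\mathcal G$, and let $\delta=\max_{\mathcal G}\|\mathbf H\bar\beta-e_1\|$. We may assume $\delta\le1$, so $\|\bar\beta\|\le4L^2$. On $\mathcal G$,
$$1=\langle g,e_1-\mathbf H\bar\beta\rangle+\langle\Delta,\bar\beta\rangle+\langle\omega,\bar\beta\rangle.$$
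Multiply by $1_{\mathcal G}$, take expectations and use (7):
$$\Pr(\mathcal G)\le O(\delta L^{3/2})+O(L^{9/2}/\sqrt n)+1/8.$$
Since $\sqrt n\ge L^8$, this forces $\delta\gtrsim L^{-3/2}$. ∎

## Appendix C: Proof of Theorem 2

**Finite problems.** Let $\rho_X$ be uniform on $D$ points, and put $\mu=D^{-1/\gamma}$. Take the kernel matrix $D\mu\mathbf G$, where $\delta I\preceq\mathbf G\preceq I$. Then $K(x,x)\le1$, and the eigenvalues of $C$ lie in $[\delta\mu,\mu]$. For every $x$ and $\nu>0$,
$$\mathcal N_x(\nu)\le\frac{D\mu}{\mu+\nu}\le D(\mu/\nu)^\gamma=\nu^{-\gamma}.$$
Also $\|C^{1/2-r}f\|_{\mathcal H}\le(\delta\mu)^{-r}\|f\|_\rho$. The problem therefore belongs to $\mathcal P$ whenever
$$|y|\le1\quad\text{and}\quad\|f_{\mathcal H}\|_\rho\le(\delta\mu)^r.\tag{9}$$
It suffices to prove each term of the theorem separately.

### C.1 The first two terms

Let the inputs be pairs $(b,v)\in[m]\times\{1,2,3\}$, so that $D=3m$. Let $\mathbf G$ be block diagonal with blocks $\frac23\Gamma$, where
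$$\Gamma=\begin{pmatrix}1&1/2&0\\1/2&1&0\\0&0&1\end{pmatrix}.$$
Here $\delta=1/3$. Put $\varepsilon=(\mu/3)^r\le1/3$ and $\psi=(1,0,-1)$. For $\sigma\in\{\pm1\}^m$, let $y\in\{\pm1\}$ have conditional mean $f_\sigma(b,v)=\varepsilon\sigma_b\psi_v$. Then (9) holds. Since $\psi$ sums to zero, the pair $(b,y)$ is uniform for every $\sigma$.

Regard all processors as one algorithm that makes $pT$ queries and returns $\hat f=\sum_i\alpha_i\phi_i$, and fix its seed. The vector $\xi=(\frac23,\frac23,1)$ satisfies $\Gamma\xi=(1,1,1)^\top$. Hence
$$Z_b:=\sum_v\xi_v\hat f(b,v)=2m\mu\sum_{i:\,b_i=b}\alpha_i,\qquad\sum_v\xi_vf_\sigma(b,v)=-\frac{\varepsilon\sigma_b}3 .$$
Since $\|\xi\|^2<2$,
$$\|\hat f-f_\sigma\|_\rho^2\ge\frac1{6m}\sum_b(Z_b+\varepsilon\sigma_b/3)^2.\tag{10}$$

Call a query $(i,k)$ a *hit* if $i\ne k$ and $b_i=b_k$. *Open* an index once it has taken part in a hit or in at least $m/2$ queries, and then disclose $(b_i,v_i)$. The diagonal of the kernel is constant, so the touched labels and the disclosed pairs determine all answers.

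Consider an unopened index $i$, and condition on this history and on all other samples. Then $b_i$ is uniform on the blocks that contain none of its earlier query partners. There are more than $m/2$ such blocks. A query involving $i$ is thus a hit with probability at most $2/m$.

Hits therefore open at most $4pT/m$ indices in expectation, and the counting rule opens at most $4pT/m$. The expected number of opened indices is at most $n_0=\min(N,8pT/m)$.

Now consider an observer who sees every $(b_i,y_i)$, and sees $v_i$ when $i$ is opened. The observer can simulate the algorithm and compute every $Z_b$. Given the observer's past, a newly opened $v_i$ has law $(1+\varepsilon\sigma_{b_i}y_i\psi_v)/3$. Flipping $\sigma_{b_i}$ changes this law by a Kullback–Leibler divergence of
$$\frac{2\varepsilon}3\log\frac{1+\varepsilon}{1-\varepsilon}\le2\varepsilon^2.$$
Let $P_\sigma$ be the law of the observer's data, and let $\sigma^b$ be $\sigma$ with coordinate $b$ flipped. The chain rule gives $\sum_b\mathrm{KL}(P_\sigma\|P_{\sigma^b})\le2\varepsilon^2n_0$.

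Choose
$$m=\Big\lceil\min\big(N^{\frac\gamma{2r+\gamma}},(4pT)^{\frac\gamma{2r+2\gamma}}\big)\Big\rceil.$$
Since $\varepsilon^2\le m^{-2r/\gamma}/9$, we have $\varepsilon^2n_0\le m/4$. By Pinsker's inequality, the average total variation distance between $P_\sigma$ and $P_{\sigma^b}$ is at most $1/2$. For uniform $\sigma$ and $b$, the event $Z_b\sigma_b\ge0$ thus has probability at least $1/4$. By (10), the average risk is at least
$$\varepsilon^2/216\ \gtrsim\ N^{-\frac{2r}{2r+\gamma}}+(pT)^{-\frac r{r+\gamma}}.$$

### C.2 Reduction to one learner

Choose $j$ uniformly and run only processor $j$. Its output $\check f$ uses at most $T$ queries and satisfies $\mathbb E\check f=\mathbb E\hat f$ and $\mathbb E\|\check f\|_\rho^2\le W^2$. By Jensen's inequality, the risk of $\hat f$ is at least $\|\mathbb E\check f-f_{\mathcal H}\|_\rho^2$. We bound this squared bias from below in two ways. Neither bound involves $p$.

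### C.3 The third term

The argument uses polynomial approximation, as in the estimation of rare symbols (Wu and Yang 2019). Suppose at most $s$ indices are touched. One may always take $s=2T$.

For an integer $L\ge1$, put
$$q_1=\frac1{4s+1},\qquad q_0=\frac{q_1}{16L^2},\qquad\theta=q_0^{r-1/2}.$$
Let $x\in\{0,1\}$ with $\Pr(x=1)=q$, and let $K(x,x')=xx'$ and $y=\theta x$. This problem lies in $\mathcal P$ for $q\in[q_0,q_1]$.

The output has the form $\check f(x)=Ax$. List the touched inputs in order, and pad the list to length $s$ with fresh draws. This gives independent Bernoulli$(q)$ variables $\xi_1,\dots,\xi_s$ that, with the seed, determine $A$. If they are all zero, then $A=0$. So $F(q)=\mathbb E_qA$ satisfies $F(0)=0$. Also $\mathbb E_{q_1}A^2\le W^2/q_1$.

The likelihood ratio of $q$ to $q_1$ is $\prod_i(1+u\chi_i)$, where
$$\chi_i=\frac{\xi_i-q_1}{\sqrt{q_1(1-q_1)}},\qquad u=\frac{q-q_1}{\sqrt{q_1(1-q_1)}}.$$
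Products of distinct $\chi_i$ are orthonormal under $q_1$, and $u^2\le1/(4s)$ for $q\in[0,q_1]$. The terms of degree above $L$ therefore have squared norm at most $\sum_{k>L}\binom sk(4s)^{-k}\le4^{-L}$.

By Cauchy–Schwarz, some polynomial $F_L$ of degree at most $L$ satisfies $|F-F_L|\le2^{-L}W/\sqrt{q_1}$ on $[0,q_1]$. Since $\theta\ge\sqrt{q_1}/(4L)$, we can choose $L=O(\log(sW))$ so that this error is at most $\theta/8$.

Suppose $|F-\theta|\le\theta/4$ throughout $[q_0,q_1]$. Then $1-F_L/\theta$ is at most $3/8$ in absolute value on that interval and at least $7/8$ at zero. But Chebyshev's extremal inequality bounds its value at zero by
$$\frac38\Big(\frac{1+\sqrt{q_0/q_1}}{1-\sqrt{q_0/q_1}}\Big)^L=\frac38\Big(\frac{4L+1}{4L-1}\Big)^L\le\frac38e^{2/3}<\frac78 .$$
This is a contradiction. So for some $q\in[q_0,q_1]$, the squared bias is at least
$$q_0\theta^2/16=q_0^{2r}/16\ \gtrsim\ (s\log^2(sW))^{-2r}.$$

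### C.4 The fourth term

Let $L=\lceil c_2\log(TW)\rceil$ and $n=\lceil L^{16}\sqrt T\rceil$, where $c_2$ is a large constant depending on $\gamma$. For $\mathbf H\in\mathcal M$, take the finite problem on $[n]$ with $\mathbf G=\mathbf H/3$ and $\delta=1/(6L^2)$. Put $\varepsilon=(\delta\mu)^r$ and
$$y=f_{\mathcal H}(x)=\varepsilon\sqrt n\,1\{x=1\}.$$
Since $\varepsilon^2n\le\mu n\le1$, condition (9) holds.

The law of $(x,y)$ does not depend on $\mathbf H$. A linear solver can therefore draw the sample itself and run the learner of C.2, reading one entry of $\mathbf H$ per query. If the learner returns coefficients $\alpha_i$, let the solver return
$$\beta_v=\frac{\mu\sqrt n}{3\varepsilon}\sum_{i:\,x_i=v}\alpha_i .$$
The vector of values of $\check f$ is then $\varepsilon\sqrt n\,\mathbf H\beta$. Hence
$$\|\mathbb E\check f-f_{\mathcal H}\|_\rho=\varepsilon\|\mathbf H\,\mathbb E\beta-e_1\|,\qquad\mathbb E\|\beta\|^2\le W_1^2,\quad\text{where } W_1=2L^2W/\varepsilon .$$

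We have $\log(nW_1)\lesssim\log(TW)+\log L$. For large $c_2$ it follows that $L\ge c_1\log(nW_1)$ and $T\le cn^2/\log^2n$. Theorem 3 then gives a problem whose squared bias is at least
$$c^2\varepsilon^2L^{-3}\ \gtrsim\ T^{-r/\gamma}L^{-32r/\gamma-4r-3}\ \gtrsim\ T^{-r/\gamma}\ell^{-39/\gamma}.\qquad∎$$

## Appendix D: Proof of Corollary 1

(a) The lower bound is Theorem 2. For the upper bound, run BAG-NY on the first $N'$ samples, where $N'\in[N_0,N]$ is the largest size whose query budget is at most $T$. If no such size exists, then $N$ or $T$ is bounded by a constant, and the zero estimator suffices.

If $N'=N$, the risk is $O(N^{-2r/(2r+\gamma)})$. Otherwise, let $\lambda',d'$ be the parameters for $N'$. By maximality, one of $N'd'/p$, $d'^2$ and $1/\lambda'$ is $\gtrsim T/\log^3T$. Up to logarithms, the risk $O(\lambda'^{2r})$ is then at most $(pT)^{-r/(r+\gamma)}$, $T^{-r/\gamma}$ or $T^{-2r}$, respectively.

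(b) Sufficiency is Theorem 1. For necessity we may assume $T\le N^2$, so that $\ell=O(\log N)$. Each of the last three terms of Theorem 2 must be $O(\lambda^{2r})$. This gives $pT=\Omega(\lambda^{-2r-2\gamma})=\Omega(Nd)$, $T=\tilde\Omega(1/\lambda)$ and $T=\tilde\Omega(d^2)$.

(c) The last assertion of Theorem 2 forces $N/p=\Omega(1/(\lambda\log^2N))$. Combining this with $T=\Omega(Nd/p)$ gives the claim. ∎
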